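\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[width=150mm,top=25mm,bottom=25mm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}

\title{Lower bounds for semi-Lagrangian schemes on adapted meshes in finite horizon control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear error bound for the semi-Lagrangian approximation of finite horizon control problems would give accuracy $\eps$ with $O(\eps^{-d})$ nodes in dimension $d$. We show that no fixed mesh achieves this in general, even if the mesh and the constant time step are chosen with full knowledge of the solution. The setting is Lipschitz data, piecewise linear or $d$-linear interpolation, and the maximum norm. In the worst case $c\eps^{-3d/2}$ nodes are needed on shape-regular meshes with any grading, on tensor-product grids, and on arbitrary simplicial meshes with $\dx=O(\dt)$. For control-affine problems this is sharp, so adaptation within these classes does not improve on the order $2/3$ of uniform grids. With no condition on the cells or the time step we prove the bound $c\eps^{-5d/4}$. For shape-regular meshes, the sharp bound survives $\eps^{-1/2}$ changes of mesh, and for $d\ge2$ a single $C^\infty$ problem excludes first order on fixed meshes.
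\end{abstract}

\section{Introduction}

The value function of a finite horizon control problem solves a Hamilton--Jacobi--Bellman equation. Semi-Lagrangian (SL) schemes compute it by combining an Euler step of length $\dt$ with interpolation on a mesh of size $\dx$ \cite{FF}. Their memory requirement is the number $N_x$ of nodes. A Lipschitz function of $d$ variables can be represented within $\eps$ on $O(\eps^{-d})$ nodes, and one would like to compute the value function on as few.

Falcone and Giorgi \cite{FG} proved the error bound $O(\sqrt{\dt}+\dx/\sqrt{\dt})$. Bounds of the form $O(\dt+\dx/\sqrt{\dt})$ go back to Gonz\'alez and Tidball \cite{GT}. Philipp, Aragone and Parente \cite{PAP} prove one for monotone controls on quasi-uniform meshes, and note that examples built as in \cite{GT} attain the resulting order $\dx^{2/3}$. This order corresponds to $\eps^{-3d/2}$ nodes. More recently, following the infinite horizon analysis of \cite{DN}, Alla and Mayer \cite{AM} stated the linear bound $O(\dt+\dx+M_u)$, where $M_u$ is the oscillation of the control over a time step. A related bound appears in \cite{DN2}. For regular controls, these would reduce the count to $\eps^{-d}$.

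The argument of \cite{AM} leaves out the diffusion caused by interpolation, as we explain at the end of Section~\ref{sec:4}. However, an example on a prescribed mesh does not settle whether linear convergence is attainable, because this diffusion vanishes whenever an Euler step lands on a node. For instance, transport of a kink at unit speed on a uniform grid has error of order $\sqrt{\dx}$ if $\dt=\dx/2$, and $O(\dx)$ if $\dt=\dx$. The tree algorithm of \cite{AFS} is built on such exact steps, and there are many procedures for adapting the mesh to the problem \cite{G1,G2,MM,GCC}. One may therefore hope that a well chosen mesh restores first order. We know of no earlier lower bound for this scheme that excludes this.

Here we prove lower bounds in which the problem is given first, and the mesh and the time step are chosen afterwards. All our problems are control-affine and satisfy the regularity hypotheses of \cite{AM} with constants independent of $\eps$. Any discount $\lambda\ge0$ is allowed. For accuracy $\eps$ in the maximum norm, with a constant time step, the results are as follows.
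\begin{itemize}
\item Shape-regular meshes, graded arbitrarily and changed fewer than $R$ times, with $R\le c/\eps$, need $N_x\ge c(\eps^{3/2}+R\eps^2)^{-d}$ in the worst case (Theorem~\ref{th:remesh}). This is sharp for $R\le\eps^{-1/2}$. It also shows that $N_x=O(\eps^{-d})$ requires at least a constant times $1/\eps$ changes of mesh.
\item On a fixed mesh, the sharp bound $c\eps^{-3d/2}$ also holds for all tensor-product grids, and for all simplicial meshes if $\dx=O(\dt)$ or $\eps=O(\dt)$. The bound $c\eps^{-5d/4}$ holds for every fixed mesh and every time step. Up to logarithms, one problem gives these bounds for all small $\eps$ (Theorem~\ref{th:fixed}).
\item For $d\ge2$ there is a problem with $C^\infty$ data and constant optimal controls on which fixed shape-regular meshes need $\eps^{-(3d-1)/2}$ nodes, up to logarithms (Theorem~\ref{th:smooth}).
\end{itemize}

The proofs read the scheme as a controlled Markov chain, as in \cite{KD}, and measure numerical diffusion by a martingale, as is done for the upwind scheme in \cite{DL}. We construct value functions with a moving concave kink, along which the state can be steered at no cost. Diffusion across the kink lowers the discrete cost. Since the scheme minimizes, it can be accurate only if \emph{every} way of steering produces little diffusion. We then steer towards the places where the mesh is coarse.

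Section~\ref{sec:2} describes the scheme and recalls the upper bound. Section~\ref{sec:3} counts the nodes that a moving kink requires. Section~\ref{sec:4} constructs two test problems and proves the main theorems. Section~\ref{sec:5} lists what remains open.

\section{Optimal control problem}\label{sec:2}

We work on $\Omega=[0,1]^d$, which is assumed invariant for the dynamics
\[
\dot y(s)=f(y(s),s,u(s)),\qquad y(t)=x .
\]
Controls are measurable functions with values in a compact convex set $U$. For $\lambda\ge0$, the cost and the value function are
\[
J(x,t,u)=\int_t^T e^{-\lambda(s-t)}g(y(s),s,u(s))\,ds+e^{-\lambda(T-t)}\psi(y(T)),\qquad v=\inf_u J .
\]
We say that the problem is of \emph{class $L$} if $f$ and $g$ are affine in $u$, $T\le L$, and $f,g,\psi$ are bounded by $L$ and $L$-Lipschitz in all their arguments. The data can be extended outside $\Omega$ by projection, and then satisfy hypotheses (H$_1$)--(H$_3$) of \cite{AM}. Subscripts on points denote coordinates, and $|\cdot|$ is the Euclidean norm.

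\paragraph{Time discretization.}
Let $\dt=T/N_t$, $t_n=n\dt$ and $\gamma=1-\lambda\dt$. We require $\dt\le1$, $\lambda\dt\le1/2$, and $x+\dt f(x,t,u)\in\Omega$ for all $x\in\Omega$ and all $t,u$. Note that $\gamma\ge e^{-2\lambda\dt}$.

\paragraph{Space discretization.}
A \emph{mesh} is either a conforming partition of $\Omega$ into simplices, with piecewise linear interpolation, or a tensor-product grid with arbitrary spacings, with $d$-linear interpolation. It is \emph{$\kappa$-regular} if every cell $S$ contains a ball of radius $\operatorname{diam}(S)/\kappa$. We never assume quasi-uniformity. The nodal basis functions $\varphi_x$ satisfy
\begin{equation}\label{eq:basis}
\varphi_x\ge0,\qquad \sum_x\varphi_x(y)=1,\qquad \sum_x\varphi_x(y)\,x=y .
\end{equation}

A \emph{discretization} consists of a time step and a mesh $\mathcal T_n$ for each $t_n$. An \emph{epoch} is a maximal run of consecutive times with the same mesh. The mesh is \emph{fixed} if there is only one epoch, as in \cite{AM}. We write $N_x$ for the largest number of nodes of any $\mathcal T_n$, and $\dx$ for the largest cell diameter. The SL solution $V^n$ is the interpolant on $\mathcal T_n$ of the nodal values
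\begin{equation}\label{eq:SL}
V^n(x)=\min_{u\in U}\big\{\dt\,g(x,t_n,u)+\gamma V^{n+1}(x+\dt f(x,t_n,u))\big\},\qquad V^{N_t}(x)=\psi(x).
\end{equation}
Its error is
\[
\err=\max_n\max_{x\in\Omega}|V^n(x)-v(x,t_n)| .
\]

\paragraph{The Markov chain.}
Start at a time $t_n$ from a point $Z_0\in\Omega$. Given $Z_m$, draw a node $X_m$ of $\mathcal T_{n+m}$ with probabilities $\varphi_x(Z_m)$. A \emph{strategy} then selects $u_m$ as a function of $X_0,\dots,X_m$, and
\[
Z_{m+1}=X_m+\dt f(X_m,t_{n+m},u_m).
\]
The node $X_m$ is a vertex of every cell containing $Z_m$. By \eqref{eq:basis}, the vectors $\eta_m=X_m-Z_m$ are martingale differences. We write $\E_m$ for the expectation given $X_0,\dots,X_m$. Equation \eqref{eq:SL} is the dynamic programming equation of this chain.

\paragraph{Upper error estimate.}
The following estimate is of the type proved in \cite{GT,PAP}. We include a proof to show that it applies to the class in which we prove lower bounds.

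\begin{theorem}\label{th:upper}
For a problem of class $L$ and any discretization, $\err\le C(\dt+\dx/\sqrt{\dt})$, where $C$ depends only on $L$ and $\lambda$.
\end{theorem}

\begin{proof}
Let $v_{\dt}$ be the minimal discrete cost of the Euler trajectories, without interpolation. Given a measurable control, run the Euler method with its averages over the time steps. Since $f$ and $g$ are affine in $u$, the local errors in the state and in the cost are $O(\dt^2)$. By Gronwall's lemma the two costs differ by $O(\dt)$. Every control sequence arises in this way, so $|v-v_{\dt}|\le C\dt$.

Now fix a strategy, and compare the chain with the Euler trajectory from $Z_0$ driven by the same realized controls. By Gronwall's lemma their costs differ by at most $C\max_m|\eta_0+\dots+\eta_m|$. By Doob's inequality this has expectation at most $2C\dx\sqrt{N_t+1}$. The Euler cost is at least $v_{\dt}$, with equality for an optimal deterministic sequence. Hence $|V^n-v_{\dt}(\cdot,t_n)|\le C\dx/\sqrt{\dt}$.
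\end{proof}

Thus a uniform grid with $\dt\approx\eps$ and $\dx\approx\eps^{3/2}$ gives $\err\le\eps$ with $O(\eps^{-3d/2})$ nodes.

\section{Lower estimates}\label{sec:3}

From now on $U=[0,1]^d$ and $T\ge1$. A \emph{base problem} is one with $\psi=0$ and with $g=0$ for $t\ge T-1$. Its \emph{clocked version} is obtained by adding $\lambda\theta-\theta'$ to $g$, where $\theta(t)=(T-t)^2/2$. This does not change the optimal controls. Its only purpose is to exclude large time steps.

\begin{lemma}\label{lem:clock}
There is $C_0=C_0(\lambda,T)\ge1$ with the following property. If a discretization has error at most $\eps$ on the clocked version, then $\dt\le C_0\eps$, and its error on the base problem is at most $C_0\eps$.
\end{lemma}

\begin{proof}
The added cost increases $v$ by $\theta(t)$. It increases $V^n$ by a constant $\theta(t_n)+e_n$, where $e_{N_t}=0$ and
\[
e_n=\gamma e_{n+1}+\tfrac12\dt^2+\lambda\dt\,\big(\theta(t_n)-\theta(t_{n+1})\big).
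\]
The last term lies in $[0,\lambda T\dt^2]$, so $0\le e_n\le T(\frac12+\lambda T)\dt$. At the first grid time $t_n\ge T-1$, at least $1/(2\dt)$ steps remain, so $e_n\ge e^{-2\lambda}\dt/4$. At that time the base problem has $V^n=v=0$, and hence $e_n\le\eps$. Both claims follow.
\end{proof}

In the rest of this section we consider a base problem, a discretization and a length $0<D\le1$ such that
\begin{equation}\label{eq:acc}
\max\{\err,\dt\}\le D/A,\qquad A:=16\,d\,Te^{2\lambda T}.
\end{equation}
We also fix $M\ge4$. The constants $c,C,A_1$ of this section depend only on $d$ and $\kappa$. In particular, they do not depend on $M$.

Let $I\subset[0,T]$ be a closed interval. Let $p:I\to[\frac14+3D,\frac34-3D]$ have a $1$-Lipschitz derivative with $0\le\dot p\le1$. We call $p$ a \emph{ridge in direction $j$} if the following hold for $t\in I$, with $Y=x_j-p(t)$.
\begin{enumerate}[label=(R\textsubscript{\arabic*})]
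\item\label{R1} If $|Y|\le D$, then $g=0$, $f_j=\dot p(t)$, and $f_i=M(u_i-x_i)$ for $i\ne j$.
\item\label{R2} If $Y=0$, then $v=0$. If $|Y|\le3D$, then $v\le-\min\{|Y|,D\}$.
\item\label{R3} If $t=t_n$, every cell of $\mathcal T_n$ that meets $\{|Y|\le D\}$ lies in $\{|Y|<3D\}$.
\end{enumerate}
In \ref{R1}, every value $f_i\in[-M/4,M/4]$ is available when $x_i\in[\frac14,\frac34]$. Condition \ref{R3} will not be an assumption of the main theorems, because it follows from accuracy by the next lemma.

\begin{lemma}\label{lem:edge}
Suppose that $v(x,t_n)=\mathrm{const}\pm e^{\lambda t_n}|x_j-y|$ for $|x_j-y|\le D/2$. Then no cell of $\mathcal T_n$ has an $x_j$-range containing $[y-D/2,y+D/2]$.
\end{lemma}

\begin{proof}
A simplex or a box has an edge that covers its whole $x_j$-range, and $V^n$ is affine on this edge. Take the second difference of $v-V^n$ at the three points of the edge with $x_j=y$ and $x_j=y\pm D/2$. It gives $D\le4\err$, contrary to \eqref{eq:acc}.
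\end{proof}

The next lemma says that no strategy can generate much diffusion across a ridge.

\begin{lemma}\label{lem:var}
Let $p$ be a ridge in direction $j$, and let $[t_n,t_{n+K}]\subset I$. Run the chain from time $t_n$ with $Z_{0,j}=p(t_n)$ and any strategy. Put $Y_m=X_{m,j}-p(t_{n+m})$, and let $\sigma\le K$ be a stopping time such that $|Y_m|\le D/2$ for $m<\sigma$. Then $|Z_{m,j}-p(t_{n+m})|\le D$ for $m\le\sigma$, and
\[
\PP\big(|Y_\sigma|>D/2\big)\le\frac1{4d},\qquad \E\sum_{m=0}^{\sigma}\eta_{m,j}^2\le16D^2 .
\]
\end{lemma}

\begin{proof}
For $m<\sigma$, \ref{R1} shows that $Z_{m+1,j}-p(t_{n+m+1})$ differs from $Y_m$ by at most $\dt^2/2$. This proves the first claim, and \ref{R3} then gives $|Y_\sigma|<3D$. It also gives
\[
\Big|\sum_{m=0}^\sigma\eta_{m,j}\Big|\le|Y_\sigma|+T\dt\le4D .
\]
The bound on the sum of squares follows by orthogonality of martingale differences.

Since $g=0$ before $\sigma$, \eqref{eq:SL} shows that $\gamma^mV^{n+m}(X_m)$, stopped at $\sigma$, is a submartingale. Using \ref{R2} at both ends,
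\[
-\err\le V^n(Z_0)\le\E\big[\gamma^\sigma V^{n+\sigma}(X_\sigma)\big]\le\err-e^{-2\lambda T}\frac D2\,\PP\big(|Y_\sigma|>D/2\big).
\]
The probability is therefore at most $4e^{2\lambda T}/A\le1/(4d)$.
\end{proof}

On a regular mesh, diffusion in the direction of motion controls diffusion in all directions.

\begin{lemma}\label{lem:iso}
Let $x$ be a node of a $\kappa$-regular mesh, and let $x+w\in\Omega$ with $0<|w|\le2w_1$. Let $X$ be a node drawn with the interpolation weights of $x+w$. Then
\[
\E|X-x|^2\le C\,\E(X_1-x_1)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $d\ge2$. Let $S$ be a cell containing $x+w$, and let $h_S$ be its diameter. All cells that meet $S$ have diameter comparable to $h_S$. Indeed, a bounded number of cells contain any given point, they are connected through common facets, and every edge of a regular cell is comparable to its diameter. So the basis functions of the vertices of $S$ have Lipschitz constant at most $C/h_S$ on $\Omega$.

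Suppose that $x$ is not a vertex of $S$. The sum of those basis functions is $0$ at $x$ and $1$ at $x+w$, so $h_S\le C|w|$. Hence $|X-x|\le C|w|$, while $\E(X_1-x_1)^2\ge w_1^2\ge|w|^2/4$.

Suppose that $x$ is a vertex of $S$. Then $q:=\PP(X\ne x)$ satisfies $0<q\le C|w|/h_S$. The Cauchy--Schwarz inequality gives $w_1^2\le q\,\E(X_1-x_1)^2$. Therefore
\[
\E|X-x|^2\le qh_S^2\le C|w|^2/q\le C\,\E(X_1-x_1)^2 .\qedhere
\]
\end{proof}

For a ridge of constant speed $\dot p=\beta>0$ we write
\[
\ell=\beta|I|,\qquad h=\beta D+D^2/\ell .
\]
The ridge sweeps a slab of thickness $\ell$. We now show that this slab needs as many nodes as a uniform grid of spacing $h$ would put there.

\begin{theorem}\label{th:regular}
Assume \eqref{eq:acc}. There are $A_1\ge8$ and $c>0$ such that the following hold for a ridge of constant speed.
\begin{enumerate}[label=(\roman*)]
\item Let the ridge have direction $1$. Let the meshes be $\kappa$-regular, with at most $R$ epochs, and let $\ell\ge A_1RD$. For an epoch $e$, let $\mathcal N_e$ be the set of nodes $x$ of its mesh such that $|x_1-p(t_n)|\le D$ for some $t_n\in I$ in that epoch. Then $\sum_e\#\mathcal N_e\ge c\,\ell h^{-d}$.
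\item Let the ridge have direction $j$. Let the mesh be fixed but arbitrary, and let $\ell\ge A_1D$. Then the $j$-th coordinates of the nodes take at least $c\,\ell/h$ distinct values within distance $D$ of $p(I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) first. Write $x=(x_1,x')$ and $r=\Lambda h$, with $\Lambda$ to be chosen.

\medskip\noindent\textbf{Step 1. A line with few nodes nearby.}
By averaging, there is $z\in[\frac14,\frac34]^{d-1}$ such that
\begin{equation}\label{eq:nu}
\nu:=\sum_e\#\{x\in\mathcal N_e:|x'-z|\le r\}\le(4r)^{d-1}\sum_e\#\mathcal N_e .
\end{equation}
Let $S_e$ be the set of first coordinates of the nodes counted in the $e$-th term of $\nu$. Define
\[
G_e(y)=\int_{-\infty}^y\Big(1-\frac{\dist(s,S_e)}r\Big)_+ds,\qquad \rho(x')=\sqrt{r^2+|x'-z|^2}-r,
\]
and $\Psi_e(x)=G_e(x_1)-\rho(x')$. Here $G_e=0$ if $S_e$ is empty. If $d=1$, then $\rho=0$ and all nodes of $\mathcal N_e$ are counted in $\nu$. We have $\sum_e\sup G_e\le\nu r$, and $\nabla\Psi_e$ is $(1/r)$-Lipschitz.

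\medskip\noindent\textbf{Step 2. Steering towards the line.}
Let $t_n$ and $t_{n+K}$ be the first and last grid times in $I$. Start at $Z_0=(p(t_n),z)$ and use the velocity
\[
\xi(x)=\beta\,(1,-\nabla\rho(x')).
\]
It is admissible: for $i\ge2$, the control $u_i=x_i+\xi_i/M$ moves $x_i$ in the direction of $z_i$ by at most $1/4$, so it lies in $[0,1]$. Let $\sigma$ be the minimum of $K$ and the first $m$ with $|Y_m|>D/2$. Lemma~\ref{lem:var} gives $\PP(\sigma=K)\ge3/4$. Since $|I|\ge\ell\ge4\dt$, we have $K\dt\ge|I|/2$, and so $\beta\dt\,\E\sigma\ge3\ell/8$.

At each $x\in\mathcal N_e$, either $G_e'(x_1)=1$, or $|x'-z|>r$ and then $|\nabla\rho|^2\ge1/2$. Hence
\[
\nabla\Psi_e\cdot\xi=\beta\,(G_e'+|\nabla\rho|^2)\ge\beta/2\qquad\text{on }\mathcal N_e .
\]
Consider a step $m<\sigma$ that stays in the epoch $e$. Then $X_m\in\mathcal N_e$, and Taylor's formula and Lemma~\ref{lem:iso} give
\[
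\E_m\Psi_e(X_{m+1})-\Psi_e(X_m)\ge\frac{\beta\dt}2-\frac Cr\big(\beta^2\dt^2+\E_m\eta_{m+1,1}^2\big).
\]
For $m\le\sigma$, a cell containing $Z_m$ has $x_1$-width at most $6D$ by \ref{R3}, so its diameter is at most $3\kappa D$. Since $\rho$ is $1$-Lipschitz and $\beta\dt\le D$, a step $m<\sigma$ from the epoch $e$ to the next one therefore satisfies
\[
\Psi_{e+1}(X_{m+1})-\Psi_e(X_m)\ge\frac{\beta\dt}2-\sup G_e-CD .
\]

\medskip\noindent\textbf{Step 3. Summation.}
The increments from $0$ to $\sigma$ add up to at most $\nu r+\rho(X_0')\le\nu r+3\kappa D$. Taking expectations and using Lemma~\ref{lem:var},
\[
\frac{3\ell}{16}\le2\nu r+CRD+\frac Cr\,(\beta\ell\dt+D^2)\le2\nu r+\frac{C\ell}{A_1}+\frac{C\ell}\Lambda .
\]
For $A_1$ and $\Lambda$ large this gives $\nu r\ge\ell/32$, and (i) follows from \eqref{eq:nu}.

For (ii), let $\nu$ be the number of values in question, and build $G$ from the set of these values. Repeat Steps 2 and 3 with $\Psi(x)=G(x_j)$ and zero velocity in the other coordinates. Taylor's formula now involves only the $j$-th coordinate, so neither Lemma~\ref{lem:iso} nor a bound on diameters is needed. We obtain $\nu r\ge\ell/32$ again.
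\end{proof}

On an anisotropic simplicial mesh Lemma~\ref{lem:iso} may fail. We can do without it if there is a ridge in each direction and the control can cross a cell in one step.

\begin{theorem}\label{th:aniso}
Assume \eqref{eq:acc}. Let the mesh be fixed but arbitrary, with
\begin{equation}\label{eq:courant}
\mu:=\min\{\dx,6D\}\le M\dt/12 .
\end{equation}
Suppose that for each $j$ there is a ridge $p_j$ in direction $j$, of constant speed $\beta$, whose range $P_j$ has length $\ell\ge A_1D$. If $A_1$ is large enough, then $P=P_1\times\dots\times P_d$ contains at least $c(\ell/h)^d$ nodes.
\end{theorem}

\begin{proof}
Put $\Lambda=6000d^2$ and $r=\Lambda h$. Since $h\le2\ell/A_1$, we have $r\le\ell/4$ if $A_1\ge8\Lambda$. In the cube of side $\ell/2$ concentric with $P$, place an array of $k^d$ cubes of side $r$, with $k\ge\ell/(4r)$. Call a cube \emph{empty} if it has no node in its interior. It suffices to show that at most half of the cubes are empty. Suppose the contrary.

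Each point of $P_i$ is within $\dt$ of a value of $p_i$ at a grid time. By \ref{R3}, a cell that meets $\{x_i\in P_i\}$ therefore has an $x_i$-range of length at most $\mu$, contained in $[\frac14,\frac34]$. Applying this to a cell containing the centre of an empty cube gives $r\le2\mu$.

\medskip\noindent\textbf{Step 1. Each empty cube has a bad direction.}
Put $\var_j(y)=\sum_x\varphi_x(y)(x_j-y_j)^2$. Let $H_1\times\dots\times H_d$ be the cube of side $r/2$ concentric with an empty cube. Its points are at distance at least $r/4$ from all nodes, so $\sum_j\var_j\ge r^2/16$ on it.

Call $j$ \emph{bad} for the empty cube if, for every $s\in H_j$, the smaller cube has a point $y$ with $y_j=s$ and $\var_j(y)\ge r^2/(16d)$. If no direction were bad, we could choose for each $j$ a value $s_j$ for which this fails. The point $(s_1,\dots,s_d)$ would then have $\sum_j\var_j<r^2/16$, which is impossible.

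Consequently there are a direction $j$ and a column of the array in that direction containing at least $k/(2d)$ empty cubes for which $j$ is bad. Let $Q$ be the cross-section of the column. We call the intervals $H_j$ of these cubes the \emph{bad intervals}.

\medskip\noindent\textbf{Step 2. Steering through the column.}
Run the chain along $p_j$, with $n$, $K$ and $\sigma$ defined as in the previous proof. We keep the coordinates $(Z_{m,i})_{i\ne j}$ in $Q$. If this holds at step $m<\sigma$, then $(X_{m,i})_{i\ne j}$ differs from any point of $Q$ by at most $\mu+r\le3\mu\le M\dt/4$ in each coordinate. So any point of $Q$ can be reached at the next step.

The coordinate $Z_{m+1,j}=X_{m,j}+\beta\dt$ does not depend on the control. Whenever it lies in a bad interval, we choose the other coordinates so that $\var_j(Z_{m+1})\ge r^2/(16d)$.

\medskip\noindent\textbf{Step 3. The accumulated variance.}
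The event $\sigma=K$ has probability at least $3/4$. On it, $Z_{m,j}$ starts below all the bad intervals and ends above them. Each bad interval is thus visited or jumped over. A step that jumps upwards over $q\ge1$ of them has $\eta_{m,j}+\beta\dt\ge qr/2$. Since $\beta\dt\le r/4$, it has $\eta_{m,j}^2\ge qr^2/16$. On this event, therefore,
\[
\sum_{m=0}^\sigma\big(\var_j(Z_m)+\eta_{m,j}^2\big)\ge\frac k{2d}\cdot\frac{r^2}{16d}\ge\frac{\ell r}{128d^2}\ge\frac{\Lambda D^2}{128d^2}.
\]
As $\var_j(Z_m)$ is the conditional expectation of $\eta_{m,j}^2$, Lemma~\ref{lem:var} bounds the expectation of the left side by $32D^2$. But $\frac34\cdot\frac{6000}{128}>32$, a contradiction.
\end{proof}

\section{Test problems}\label{sec:4}

We now apply these estimates to two problems with explicit value functions. In this section the constants depend only on $d$, $\lambda$ and $\kappa$.

\paragraph{Test 1.}
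The problem is assembled from finitely or countably many \emph{blocks} $(a_k,s_k,D_k,\beta_k)$. We require $0<5D_k\le s_k$ and $0<\beta_k\le s_k$. The intervals $J_k=[a_k,a_k+12s_k]$ must lie in $[\frac14,\frac34]$ and have disjoint interiors. Each block carries a sawtooth $\phi_k$, which first moves at speed $\beta_k$ and then accelerates. For $\tau\in[0,4]$ put
\begin{align*}
B_k(\tau)&=\beta_k\tau+\tfrac12s_k(\tau-2)_+^2,\\
\phi_k(y)&=\min\big\{\dist(y,4D_k\mathbb Z),\ \dist(y,\mathbb R\setminus[a_k+s_k,a_k+5s_k])\big\},\\
b(y,\tau)&=\sum_k\min\big\{1,\dist(y,\mathbb R\setminus J_k)/s_k\big\}\,\dot B_k(\tau),\\
\Phi(y,\tau)&=\sum_k\phi_k(y-B_k(\tau)).
\end{align*}
We have $0\le B_k\le6s_k$ and $0\le\dot B_k\le3s_k\le1/8$. The $k$-th terms of $b$ and $\Phi$ are supported in $J_k$, so both functions are bounded and Lipschitz with absolute constants.

For $y\in[a_k+s_k,a_k+5s_k]$, the curve $y+B_k(\tau)$ is an integral curve of $b$. By uniqueness, $\Phi$ vanishes on all other integral curves. Hence $\Phi$ is constant along every integral curve of $b$ on $[0,4]$.

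Extend $b$ and $\Phi$ so that they are constant in $\tau$ for $\tau\le0$ and for $\tau\ge4$. Fix $\chi\in C_c^\infty(0,4)$ with $\chi=1$ on $[1,3]$, and let $\alpha(\tau)=\min\{1,\dist(\tau,[0,4])\}$. Each coordinate receives its own time slot: with $T=5d$ and $\tau_j=t-5(j-1)$, we set $\psi=0$ and
\begin{equation}\label{eq:test1}
\begin{aligned}
f_j(x,t,u)&=\alpha(\tau_j)M(u_j-x_j)+(1-\alpha(\tau_j))\,b(x_j,\tau_j),\\
g(x,t,u)&=e^{\lambda t}\sum_{j=1}^d\chi'(\tau_j)\,\Phi(x_j,\tau_j).
\end{aligned}
\end{equation}
We take $M=288AC_0\kappa$. The cube is invariant for the dynamics, and for the Euler step when $\dt\le1/M$. This is a base problem, and its clocked version is of class $L$ for some $L=L(d,\lambda,\kappa)$ that does not depend on the blocks.

While $\tau_j\in[0,4]$, the $j$-th coordinate follows $b$ whatever the control. Integrating $\chi'$, we find that all controls have the same cost, namely
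\begin{equation}\label{eq:v1}
v(x,t)=-e^{\lambda t}\sum_{j=1}^d\chi(\tau_j)\,\Phi(x_j,\tau_j).
\end{equation}
In the next two lemmas we fix one block, drop its index, and assume that \eqref{eq:acc} holds for its length $D$.

\begin{lemma}\label{lem:ridges}
For each $j$ and each $y\in4D\mathbb Z\cap[a+2s,a+4s]$, the function $p(t)=y+B(\tau_j)$, for $\tau_j\in[1,3]$, is a ridge in direction $j$.
\end{lemma}

\begin{proof}
For these times and $|Y|\le3D$, we have $x_j\in[a+s,a+11s]$, and \eqref{eq:v1} reads $v=-e^{\lambda t}\dist(Y,4D\mathbb Z)$. This gives \ref{R2}, and \ref{R1} follows from \eqref{eq:test1}. A cell violating \ref{R3} would have a $Y$-range containing $[D,3D]$ or $[-3D,-D]$. Lemma~\ref{lem:edge}, applied at $Y=\pm2D$, excludes this.
\end{proof}

The accelerating part of the motion gives a bound with no condition on the cells or on the time step. The point is that, on a fixed mesh, one chain can follow $d$ ridges that exist at different times. The final count is the elementary argument by pairs of points used for the Kakeya problem (see, e.g., \cite{KT}).

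\begin{lemma}\label{lem:any}
Every fixed mesh has $N_x\ge c\,s^{3d/2}D^{-5d/4}$.
\end{lemma}

\begin{proof}
Let $q=\lceil D/\dt\rceil$, $\delta=q\dt\in[D,2D]$ and $Q=\lfloor1/(4\delta)\rfloor\ge1/(16D)$. We apply $B$ and $\dot B$ to vectors componentwise, and write $\mathbf 1=(1,\dots,1)$. For a large constant $C_1$, call $(x,\omega)\in\mathbb R^d\times[2,3]^d$ \emph{good} if there are nodes $x^-,x^+$ such that
\[
|x^\pm-x|\le C_1D,\qquad |x^+-x^--\delta\dot B(\omega)|\le C_1D^{3/2}.
\]

\medskip\noindent\textbf{Step 1. One chain for $d$ ridges.}
Take $y\in[a+2s,a+4s]^d$ and $\omega\in[2,\frac52]^d$. For each $j$, choose a ridge $p_j$ from Lemma~\ref{lem:ridges} whose parameter is within $4D$ of $y_j$. Let $t_{n_j}$ be the first grid time with $\tau_j\ge\omega_j$. On the fixed mesh, run the chain defined by
\[
Z_{0,j}=p_j(t_{n_j}),\qquad Z_{m+1,j}=X_{m,j}+\dt\,\dot p_j(t_{n_j+m}),\qquad j=1,\dots,d .
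\]
Let $\sigma$ be the minimum of $K=qQ$ and the first $m$ at which $|X_{m,j}-p_j(t_{n_j+m})|>D/2$ for some $j$.

Before $\sigma$ the chain lies in $[\frac14,\frac34]^d$, and its velocity components lie in $[0,1]$. So for \emph{each} $j$ it coincides, up to $\sigma$, with a controlled chain started at time $t_{n_j}$ on the ridge $p_j$. Applying Lemma~\ref{lem:var} once for each $j$ gives $\PP(\sigma=K)\ge3/4$ and
\[
\E\sum_{i=0}^{Q-1}|W_i|^2\le16dD^2,\qquad\text{where }W_i=\sum_{m=iq+1}^{(i+1)q}\eta_m1_{\{m\le\sigma\}} .
\]
By Markov's inequality, some realization has $\sigma=K$ and $\sum_i|W_i|^2\le32dD^2$. In it, at least half of the indices $i$ satisfy $|W_i|\le CD^{3/2}$. Moreover, with $\omega^i=\omega+i\delta\mathbf 1$,
\[
X_{iq}=y+B(\omega^i)+O(D),\qquad X_{(i+1)q}-X_{iq}=\delta\dot B(\omega^i)+W_i+O(D^2).
\]
Thus at least half of the pairs $(y+B(\omega^i),\omega^i)$, $0\le i<Q$, are good.

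\medskip\noindent\textbf{Step 2. Counting pairs of nodes.}
For each $i$, the map $(y,\omega)\mapsto(y+B(\omega^i),\omega^i)$ is injective and preserves volume. Its domain has measure $s^d$, so the good set has measure at least $s^d/2$.

Let $\nu(x)$ be the number of nodes within $C_1D$ of $x$. Since $\ddot B=s$ on $(2,3)$, a pair $x^\pm$ determines $\omega$ up to $C\sqrt D/s$. For fixed $x$, the good $\omega$ therefore have measure at most
\[
\min\big\{1,\ C\nu(x)^2(\sqrt D/s)^d\big\}\le C\nu(x)\,(\sqrt D/s)^{d/2}.
\]
Since $\int\nu\le CN_xD^d$, integration gives $s^d\le CN_xD^{5d/4}s^{-d/2}$.
\end{proof}

We can now prove the main results. In each of them the time step and the meshes may depend in any way on the problem and on $\eps$.

\begin{theorem}\label{th:remesh}
Let $d\ge1$, $\lambda\ge0$ and $\kappa\ge1$. There are $c,L>0$ with the following property. For every $\eps>0$ and every integer $R\ge1$ with $R\eps\le c$, there is a problem of class $L$ on which every discretization with $\kappa$-regular meshes, at most $R$ epochs and $\err\le\eps$ satisfies
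\[
N_x\ge c\,(\eps^{3/2}+R\eps^2)^{-d}.
\]
\end{theorem}

\begin{proof}
Take the clocked version of Test 1 with the single block
\[
a=\tfrac14,\qquad s=\tfrac1{24},\qquad D=AC_0\eps,\qquad \beta=\max\{\sqrt D,A_1RD\}.
\]
This block is allowed if $R\eps$ is small. By Lemma~\ref{lem:clock}, the base problem satisfies \eqref{eq:acc}. Lemma~\ref{lem:ridges} supplies at least $s/(4D)$ ridges in direction $1$. Restricted to $t\in[1,2]$ they have speed $\beta$, so $\ell=\beta\ge A_1RD$ and $h\le2\beta D$.

Let $T_e$ be the time spanned by the grid times of the epoch $e$ that lie in $[1,2]$, so that $\sum_eT_e\le1$. The ridges are $4D$ apart, so a node belongs to $\mathcal N_e$ for at most $\beta T_e/(4D)+2$ of them. Summing Theorem~\ref{th:regular}(i) over the ridges gives
\[
\frac s{4D}\,c\,\beta h^{-d}\le N_x\Big(\frac\beta{4D}+2R\Big)\le N_x\frac\beta D .
\]
Hence
\begin{equation}\label{eq:count}
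N_x\ge c\,s\,(\beta D)^{-d},
\end{equation}
which is the claim.
\end{proof}

Uniform grids are $2\sqrt d$-regular. So for $\kappa\ge2\sqrt d$ and $R\le\eps^{-1/2}$, Theorems~\ref{th:upper} and~\ref{th:remesh} determine the worst-case number of nodes of the best discretization up to a constant factor: it is of order $\eps^{-3d/2}$.

\begin{theorem}\label{th:fixed}
Let $d\ge1$, $\lambda\ge0$ and $\kappa\ge1$. There are $c,L>0$ such that for every $0<\eps\le c$ some problem of class $L$ has the following property. Every discretization with a fixed mesh and $\err\le\eps$ satisfies
\[
N_x\ge c\,\eps^{-5d/4}.
\]
It satisfies
\[
N_x\ge c\,\eps^{-3d/2}
\]
if at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the mesh is $\kappa$-regular;
\item the mesh is a tensor-product grid, as is every mesh when $d=1$;
\item $\min\{\dx,\eps\}\le\kappa\dt$.
\end{enumerate}
Moreover, there is a single problem of class $L$ for which both bounds hold for all $0<\eps\le c$, with the right sides multiplied by $|\log\eps|^{-3d}$.
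\end{theorem}

\begin{proof}
Consider the clocked version of Test 1, and suppose that it has a block with $AC_0\eps\le D\le4AC_0\eps$ and $\beta=\sqrt D$. By Lemma~\ref{lem:clock}, the base problem satisfies \eqref{eq:acc}, and Lemma~\ref{lem:any} gives $N_x\ge cs^{3d/2}\eps^{-5d/4}$. We claim that $N_x\ge cs^d\eps^{-3d/2}$ in cases (a)--(c).

For small $\eps$ we have $\beta\ge A_1D$. In case (a), the claim follows from the argument that gave \eqref{eq:count}, with $R=1$.

For the other cases, restrict the ridges of Lemma~\ref{lem:ridges} to $\tau_j\in[1,2]$, so that $\ell=\beta$ and $h=2D^{3/2}$. In each direction, select at least $cs/\beta$ of them whose ranges have disjoint $D$-neighbourhoods. In case (b), Theorem~\ref{th:regular}(ii) shows that the grid has at least $cs/h$ points in each direction. In case (c), the choice of $M$ gives
\[
\min\{\dx,6D\}\le24AC_0\kappa\dt=M\dt/12 .
\]
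Theorem~\ref{th:aniso} then applies to at least $(cs/\beta)^d$ disjoint boxes, and each of them contains at least $c(\beta/h)^d$ nodes. This proves the claim.

For the first part of the theorem, take one block with $a=\frac14$, $s=\frac1{24}$ and $D=AC_0\eps$. For the last part, take $s_k=k^{-2}$, $D_k=4^{-k}$ and $\beta_k=2^{-k}$ for $k\ge25$. The intervals $J_k$ fit, because $12\sum_{k\ge25}k^{-2}\le\frac12$. For every small $\eps$ some $D_k$ lies in the required range, and then $s_k\ge c|\log\eps|^{-2}$.
\end{proof}

\begin{remark}
The worst-case bounds do not depend on the optimal control being non-unique. Adding $\eps\sum_ju_j$ to $g$ makes $u=0$ the only optimal control, and changes each of $v$ and $V^n$ by at most $dT\eps$. It is then enough to construct the problem for the accuracy $(1+2dT)\eps$.
\end{remark}

\paragraph{Test 2.}
Theorem~\ref{th:regular} needs only one ridge, and minimization can create a ridge from smooth data. Let $d\ge2$, $T=3$ and $M=4$. Take $\omega_0\in C_c^\infty(-1,1)$ with $0\le\omega_0\le1$ and $\omega_0=1$ on $[-\frac12,\frac12]$. Put
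\[
b(t)=\sum_{k\ge25}2^{-k}\omega_0\big(k^2(t-c_k)\big),\qquad p(t)=\frac12+\int_0^tb(s)\,ds,
\]
where the $c_k$ are chosen so that the terms have disjoint supports in $(0,1)$. The series converges with all its derivatives, and $b=2^{-k}$ on an interval $I_k$ of length $k^{-2}$.

Let $\zeta\in C_c^\infty(\frac18,\frac78)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $[\frac14,\frac34]$. Let $\omega_1\in C_c^\infty(1,2)$ be nonnegative with integral $1$. The base problem has $\psi=0$ and
\[
f_1=b(t)\zeta(x_1),\qquad f_i=4(u_i-x_i)\quad(i\ge2),\qquad g=e^{\lambda t}\omega_1(t)(2u_1-1)(x_1-p(t)).
\]
The cube is invariant for the dynamics, and for the Euler step when $\dt\le1/4$. The first coordinate is uncontrolled, and $y_1-p$ is constant after time $1$. So a constant control is optimal from every initial condition, and
\begin{equation}\label{eq:v2}
v(x,t)=-e^{\lambda t}|x_1-p(t)|\qquad\text{for }t\le1,\ |x_1-p(t)|\le\tfrac18 .
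\end{equation}

\begin{theorem}\label{th:smooth}
Let $d\ge2$, $\lambda\ge0$ and $\kappa\ge1$. On the clocked version of Test 2, whose data are $C^\infty$, every discretization with a fixed $\kappa$-regular mesh and $\err\le\eps\le c$ satisfies
\[
N_x\ge c\,\eps^{-(3d-1)/2}\,|\log\eps|^{-2d-2}.
\]
\end{theorem}

\begin{proof}
Choose $k$ such that $D=4^{-k}\in[AC_0\eps,4AC_0\eps]$. By Lemma~\ref{lem:clock}, the base problem satisfies \eqref{eq:acc}. We check that $p$ is a ridge on the middle half $I$ of $I_k$. Conditions \ref{R1} and \ref{R2} follow from the data and from \eqref{eq:v2}.

A cell violating \ref{R3} at time $t_n$ would have an $x_1$-range containing $[y-D,y+D]$, where $y=p(t_n)\pm2D\in p(I_k)$. Some grid time $t_m\in I_k$ has $|p(t_m)-y|\le\dt\le D/2$. Since the mesh is fixed, this contradicts Lemma~\ref{lem:edge} at time $t_m$.

The ridge has $\beta=\sqrt D$, $\ell=\sqrt D/(2k^2)$ and $h=(1+2k^2)D^{3/2}$. For small $\eps$ we have $\ell\ge A_1D$. Theorem~\ref{th:regular}(i) with $R=1$ gives $N_x\ge cD^{-(3d-1)/2}k^{-2d-2}$.
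\end{proof}

\begin{remark}
The dynamics of Test 2 do not depend on $\lambda$, so the condition $\lambda>L_I$ of \cite[Theorem 3.2]{AM} can be met. The proof of that theorem evaluates $M_u$ on an optimal control and on an extension of a discrete control sequence. Here these can be taken constant and piecewise constant, respectively, so that $M_u=0$. On uniform grids the theorem would then give $N_x=O(\eps^{-d})$, which contradicts Theorem~\ref{th:smooth}.

The step that fails is \cite[Theorem 3.1]{AM}. It identifies $V^n$ with a minimum over deterministic Euler trajectories, using the claim that this minimum is piecewise affine on the mesh. In general it is not, and the identification discards the terms $\eta_m$.

The bound in \cite[Theorem 3]{DN2} has a constant that depends on the discrete Lipschitz constant of the computed controls. In Test 1 with $d=1$, every control value attains the minimum in \eqref{eq:SL}, so this Lipschitz constant can be taken to be zero. The last part of Theorem~\ref{th:fixed} therefore contradicts that bound as well.
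\end{remark}

\section{Conclusions}\label{sec:5}

For control-affine problems with Lipschitz data, no choice of a fixed mesh and a constant time step makes the SL scheme first order in the mean spacing $N_x^{-1/d}$ in the worst case. The best order is exactly $2/3$ for shape-regular meshes, for tensor-product grids, and for arbitrary simplicial meshes with $\dx=O(\dt)$. Uniform grids already attain it. For shape-regular meshes the order stays $2/3$ with up to $\eps^{-1/2}$ changes of mesh. On fixed shape-regular meshes with $d\ge2$, the order is at most $2d/(3d-1)$ even for one smooth problem.

Three questions remain open. For anisotropic simplicial meshes in dimension $d\ge2$, with $\dt$ much smaller than both $\dx$ and $\eps$, we have shown only that the order is at most $4/5$. We have no upper bound matching Theorem~\ref{th:remesh} when $R$ is much larger than $\eps^{-1/2}$. Finally, we do not know the best exponent for smooth data.

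\end{document}
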